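\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\begin{center}
{\LARGE A short proof of the oracle properties of penalized likelihood for heavy-tailed autoregressive processes}
\vskip15pt
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sang and Sun proved that the penalized conditional maximum likelihood estimator of a sparse autoregression has the oracle properties. We give a short proof of their theorem. The score is linearized once, and a local maximizer is then tested in two directions. This yields existence, the rate $N^{-1/2}$, sparsity and asymptotic normality together. The proof needs no preliminary consistency theorem, no third derivative of the likelihood and no moment above the second. In particular, the theorem extends from innovations with a finite fourth moment to innovations with finite variance.
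\end{abstract}

keywords: autoregressive process; heavy tails; local maximizer; oracle properties; penalized likelihood; SCAD

\section{Introduction}

A long autoregression often has only a few relevant lags, and a penalized criterion can select these lags while estimating their coefficients. The resulting estimator has the oracle properties if it finds the zero coefficients with probability tending to one, and asymptotically estimates the others as well as if the zeros were known. Fan and Li \cite{FL} established these properties for penalized likelihood with independent observations. Sang and Sun \cite[Theorem 2]{SS} obtained them for the penalized conditional maximum likelihood estimator (PCMLE) of an AR($p$) process. Their theorem is the subject of this paper.

The proof in \cite{SS} follows the three stages of \cite{FL}: the rate, sparsity and normality. Each stage has its own Taylor expansion involving third derivatives. These are supported by lemmas on third and fourth moments, a mixing theorem and the verification of a conditional Lindeberg condition. Other routes are available in related settings. Hjort and Pollard \cite{HP} obtain consistency and normality at once, but for convex criteria. Fan and Lv \cite{FLv} treat generalized linear models through first and second order optimality conditions. Kinoshita and Yoshida \cite{KY} treat general stochastic processes through weak convergence of random fields, taking a quadratic expansion and a large deviation inequality as hypotheses.

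Our proof has two parts. The first is a uniform linearization of the score. We truncate its remainder before taking expectations, which reduces the matter to a lemma about the innovation density alone and removes all higher moments. The second part shows that a local maximizer is sparse and lies within $o_P(N^{-1/2})$ of an explicit point. The argument also applies to the maximizer over a ball around that point. This maximizer is therefore interior, so existence and the rate need no separate proof.

Several ingredients are borrowed. Centering a ball at the solution of the linearized problem is the device of \cite{HP}, and the test for sparsity is that of \cite[Lemma 1]{FL}. Locating a local optimum by a first order inequality is standard; see \cite{LW} for nonconvex penalties. The use of the square root of the density in place of higher derivatives comes from Le Cam's theory \cite{LC}, which was developed for ARMA processes in \cite{Kr}. The limit theorems we quote are the ergodic theorem and the central limit theorem of Billingsley \cite{Bi} and Ibragimov \cite{Ib}. The latter says that $N^{-1/2}\sum_{t=1}^N\xi_t\Rightarrow N(0,E\xi_1^2)$ for every stationary, ergodic, square integrable martingale difference sequence $\{\xi_t\}$.

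We write $\|\cdot\|$ for the Euclidean norm, $\Rightarrow$ for convergence in distribution, and $v_A$ for the subvector of $v$ with indices in $A$. The order $p$ is fixed. From now on, sums over $t$ run from $p+1$ to the sample size $N$.

Section 2 states the results. Section 3 discusses the penalties and the separate question of strong consistency, and Section 4 concludes. The proofs are in Section 5, and the one lemma they use is in the Appendix.

\section{Main results}

Consider the stationary AR($p$) process
\[
X_t=\theta_0^TY_t+Z_t,\qquad Y_t=(X_{t-1},\dots,X_{t-p})^T,
\]
where $\theta_0=(\phi_{1,0},\dots,\phi_{p,0})^T$ is an interior point of the parameter space. Let $A=\{j:\phi_{j,0}\ne0\}$, and let $g$ be the density of the innovations. Given a penalty $p_N=p_{\lambda_N}$, the penalized conditional log likelihood at $\theta=(\phi_1,\dots,\phi_p)^T$ is
\[
Q(\theta)=L(\theta)-N\sum_{j=1}^p p_N(|\phi_j|),\qquad L(\theta)=\sum_t\log g(X_t-\theta^TY_t).
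\]
The value assigned to $\log0$ plays no role in this section.

\begin{assumptions}\label{as1}
\begin{enumerate}
\item The variables $Z$ and $Z_t$, $t\in\mathbb Z$, are i.i.d., with $EZ=0$ and $EZ^2<\infty$.
\item The polynomial $1-\sum_j\phi_{j,0}z^j$ has no zero in the closed unit disc.
\end{enumerate}
\end{assumptions}
Thus $X_t=Z_t+\sum_{i\ge1}c_iZ_{t-i}$ with $\sum|c_i|<\infty$. Put $\gamma(h)=EX_tX_{t+h}$.

\begin{assumptions}\label{as2}
The density $g$ has a locally absolutely continuous derivative on $\mathbb R$. With $\psi=g'/g$,
\[
\int|g''|<\infty\qquad\text{and}\qquad C(g):=E\psi(Z)^2<\infty.
\]
\end{assumptions}
This is weaker than Assumptions 2 of \cite{SS}. There $EZ^4$, $E\psi(Z)^4$ and $E(g''(Z)/g(Z))^2$ are required to be finite, and $\psi''$ is required to exist and be bounded above.

\begin{example}
For the $t$ distribution with $\nu$ degrees of freedom, $\psi(z)=-(\nu+1)z/(\nu+z^2)$. Both $\psi$ and $g''/g=\psi'+\psi^2$ are bounded. Hence every $\nu>2$ is covered here, whereas \cite{SS} needs $\nu>4$.
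\end{example}

For the penalty we keep the conditions of \cite[Theorem 2]{SS}. As in the proof given there, the bound on $p_N'''$ is understood to be uniform in $N$.

\begin{assumptions}\label{as3}
\begin{enumerate}
\item $\lambda_N\to0$, $\sqrt N\lambda_N\to\infty$ and $\liminf_{N\to\infty}\liminf_{x\downarrow0}p_N'(x)/\lambda_N>0$.
\item $p_N\ge0$, $p_N(0)=0$ and $|p_N'''|\le K$ on $[0,\infty)$. For each $j\in A$, $p_N'(|\phi_{j,0}|)=O(N^{-1/2})$ and $p_N''(|\phi_{j,0}|)\to0$.
\end{enumerate}
\end{assumptions}

The following proposition contains all that we need about the likelihood.

\begin{proposition}\label{score}
Let $S_N=-N^{-1/2}\sum_t\psi(Z_t)Y_t$ and $J=C(g)EY_tY_t^T$. Under Assumptions \ref{as1} and \ref{as2}, $J$ is positive definite and $S_N\Rightarrow N(0,J)$. For every $M>0$, the function $u\mapsto L(\theta_0+u/\sqrt N)$ is continuously differentiable on $\|u\|\le M$ with probability tending to one, and
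\[
\sup_{\|u\|\le M}\big\|\nabla_u\{L(\theta_0+u/\sqrt N)\}-S_N+Ju\big\|=o_P(1).
\]
\end{proposition}

\begin{theorem}\label{main}
Let $\Gamma=(\gamma(i-j))_{i,j\in A}$, and put
\[
\Delta=\mathrm{diag}\big(p_N''(|\phi_{j,0}|)\big)_{j\in A},\qquad
b=\big(p_N'(|\phi_{j,0}|)\,\mathrm{sgn}\,\phi_{j,0}\big)_{j\in A}.
\]
Under Assumptions \ref{as1}, \ref{as2} and \ref{as3}, there is a sequence $\hat\theta=\theta_0+O_P(N^{-1/2})$ which is a local maximizer of $Q$ with probability tending to one. Every such sequence satisfies
\begin{enumerate}
\item $P(\hat\theta_{A^c}=0)\to1$,
\item $\sqrt N\big[(C(g)\Gamma+\Delta)(\hat\theta-\theta_0)_A+b\big]\Rightarrow N(0,C(g)\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{SS} is written for $A=\{s+1,\dots,p\}$, in which case $\Gamma$ is the Toeplitz matrix given there. For a general $A$, the entries of $\Gamma$ must refer to the original lags, as above.
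\end{remark}

\section{Discussion}

The proof uses only four properties of the penalty. Two of them are $\sqrt N b=O(1)$ and $\Delta\to0$. The other two are that, for every $M>0$,
\begin{align}
\sqrt N\,p_N'(x/\sqrt N)&\to\infty&&\text{uniformly for }0<x\le M,\label{steep}\\
\sqrt N\big\{p_N'(|\phi_{j,0}|+x/\sqrt N)-p_N'(|\phi_{j,0}|)\big\}&\to0&&\text{uniformly for }|x|\le M,\ j\in A.\label{flat}
\end{align}
The SCAD penalty of \cite{FL} has no third derivative at its two knots, but it has these properties. Its derivative is $\lambda_N$ on $(0,\lambda_N]$ and zero on $[a\lambda_N,\infty)$, for a fixed $a>2$. If $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$, then for large $N$ the left side of (\ref{steep}) is $\sqrt N\lambda_N$, while $b$, $\Delta$ and the left side of (\ref{flat}) vanish. So Theorem \ref{main} holds for SCAD. As in \cite{SS}, LASSO is not covered when $A\ne\emptyset$, since (\ref{steep}) then conflicts with $\sqrt Nb=O(1)$.

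Theorem 1 of \cite{SS}, on which the oracle properties do not depend, asserts strong consistency of the global maximizer over a compact set. That statement needs an additional hypothesis. The second part of the Appendix gives a counterexample and a version for bounded $g$. Neither is used in the proof of our Theorem \ref{main}.

\section{Conclusion}

The oracle properties of the PCMLE follow from one linearization of the score and two first order inequalities. For the innovations, finite variance, finite Fisher information and an integrable $g''$ are enough. As in \cite{FL} and \cite{SS}, the result concerns the $N^{-1/2}$ consistent local maximizers, and does not identify them with the global one.

\section{Proofs}

\subsection{Proof of Proposition \ref{score}}

The sequence $(Z_t,Y_t)$ is a fixed function of the shifts of an i.i.d.\ sequence, so it is stationary and ergodic. The vector $Y_t$ is square integrable and depends only on the innovations before time $t$. If $v_j$ is the first nonzero entry of a vector $v$, then $v^TY_t$ is the sum of $v_jZ_{t-j}$ and an independent variable, so it has positive variance. Also $C(g)>0$, since $g$ is not constant. Hence $J$ is positive definite.

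By the Cauchy--Schwarz inequality, $\int|g'|\le C(g)^{1/2}$. Thus $g$, $g'$ and $g''$ are integrable, which forces $\int g'=\int g''=0$. Both derivatives vanish a.e.\ on $\{g=0\}$, and $\psi'=g''/g-\psi^2$ a.e.\ elsewhere. Therefore $E\psi(Z)=0$ and $E\psi'(Z)=-C(g)$. In particular, the $\psi(Z_t)Y_t$ are martingale differences with covariance matrix $J$. The central limit theorem, applied to their linear combinations, and the ergodic theorem give
\[
S_N\Rightarrow N(0,J),\qquad J_N:=-\frac1N\sum_t\psi'(Z_t)Y_tY_t^T\to J\quad\text{a.s.}
\]

To bound the remainder, define
\begin{equation}\label{R}
R(z,\delta)=\sup_{|h|\le\delta}|\psi(z+h)-\psi(z)-h\psi'(z)|,\qquad m(\delta)=E\min\{1,\delta R(Z,\delta)\},
\end{equation}
with $R(z,\delta)=\infty$ if $g$ has a zero in $[z-\delta,z+\delta]$. Put $\delta_t=M\|Y_t\|/\sqrt N$ and $W_N=\sum_t\delta_tR(Z_t,\delta_t)$. If $W_N<\infty$, the gradient in the proposition exists and is continuous on $\|u\|\le M$. It equals
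\[
-N^{-1/2}\sum_t\psi(Z_t-u^TY_t/\sqrt N)\,Y_t,
\]
and so differs from $S_N-J_Nu$ by at most $W_N/M$. By Lemma \ref{lem}, $m(\delta)/\delta^2\to0$ as $\delta\downarrow0$. This ratio is then bounded on $(0,\infty)$, because $m\le1$. Since $Z_t$ and $Y_t$ are independent, dominated convergence gives
\[
E\min\{1,W_N\}\le N\,Em(\delta_1)=M^2E\Big[\|Y_1\|^2\,\frac{m(\delta_1)}{\delta_1^2}\Big]\to0.
\]
Hence $W_N=o_P(1)$, and the proposition follows.

\subsection{Proof of Theorem \ref{main}}

We first check (\ref{steep}) and (\ref{flat}) by Taylor's formula. The left side of (\ref{flat}) is at most $M|p_N''(|\phi_{j,0}|)|+KM^2/\sqrt N$ in absolute value. Next, $0\le p_N(1)\le p_N'(0)+p_N''(0)/2+K/6$. So for $0\le y\le1$,
\[
p_N'(y)\ge p_N'(0)+yp_N''(0)-Ky^2/2\ge(1-2y)p_N'(0)-Ky.
\]
This gives (\ref{steep}), because $\sqrt Np_N'(0)\to\infty$.

Now rescale, and separate the penalty on the zero coefficients by writing
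\[
F(u):=Q(\theta_0+u/\sqrt N)=G(u)-N\sum_{j\notin A}p_N(|u_j|/\sqrt N).
\]
Let $V=S_N-\sqrt Nb=O_P(1)$, where $b$ is extended by zeros outside $A$. By Proposition \ref{score} and (\ref{flat}),
\begin{equation}\label{grad}
\nabla G(u)=V-Ju+e(u),\qquad\sup_{\|u\|\le M}\|e(u)\|=o_P(1).
\end{equation}
This holds for every fixed $M$, and hence also for a random $M=O_P(1)$. Define $u^*=O_P(1)$ by
\[
u^*_A=(C(g)\Gamma)^{-1}V_A,\qquad u^*_{A^c}=0,
\]
so that $(V-Ju^*)_A=0$.

Let $B$ be either $\mathbb R^p$ or the closed unit ball centered at $u^*$. Suppose that $\hat u=O_P(1)$ is, with probability tending to one, a local maximizer of the restriction of $F$ to $B$. We move $\hat u$ in two ways, neither of which leaves $B$.

\medskip\noindent\emph{Moving a coordinate toward zero.} If $\hat u_j\ne0$ for some $j\notin A$, a small decrease of $|\hat u_j|$ cannot increase $F$. Hence
\[
\sqrt N\,p_N'(|\hat u_j|/\sqrt N)\le\|\nabla G(\hat u)\|.
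\]
The right side is $O_P(1)$ by (\ref{grad}). By (\ref{steep}), the probability of this event tends to zero. Thus $P(\hat u_{A^c}=0)\to1$.

\medskip\noindent\emph{Moving toward $u^*$.} When $\hat u_{A^c}=0$, the vector $d=u^*-\hat u$ vanishes outside $A$, and $F=G$ on the segment from $\hat u$ to $u^*$. A small step along this segment cannot increase $F$. Since $d^T(V-Ju^*)=0$, we obtain
\begin{equation}\label{key}
0\ge d^T\nabla G(\hat u)=d^TJd+d^Te(\hat u)\ge\kappa\|d\|^2-\|d\|\,\|e(\hat u)\|,
\end{equation}
where $\kappa>0$ is the least eigenvalue of $J$. Thus $\hat u=u^*+o_P(1)$.

\medskip
For existence, take $B$ to be the ball. With probability tending to one, $F$ is continuous on $B$. Let $\hat u$ be its lexicographically first maximizer there, and put $\hat u=u^*$ on the exceptional event. Then $\hat u=O_P(1)$, so (\ref{key}) shows that $\hat u$ is interior to $B$ with probability tending to one. Hence $\hat\theta=\theta_0+\hat u/\sqrt N$ is the required local maximizer.

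For any sequence $\hat\theta$ as in the theorem, take $B=\mathbb R^p$ and $\hat u=\sqrt N(\hat\theta-\theta_0)$. The first move proves part 1. By the second move and $\Delta\to0$,
\[
(C(g)\Gamma+\Delta)\hat u_A+\sqrt Nb=V_A+\sqrt Nb+o_P(1)=(S_N)_A+o_P(1)\Rightarrow N(0,C(g)\Gamma).
\]
This is part 2, and the theorem is proved.

\begin{remark}
If $p_N'''$ is assumed bounded only near the points $|\phi_{j,0}|$, $j\in A$, then (\ref{steep}) may fail. A local maximizer with properties 1 and 2 still exists. In the manner of \cite{FLv}, let $\hat u$ maximize $G$ over the part of the ball where $u_{A^c}=0$. Then (\ref{key}) applies unchanged. For some $c>0$ and all large $N$, we have $p_N(x)\ge c\lambda_Nx$ for small $x\ge0$. So, with probability tending to one, every $u$ close enough to $\hat u$ satisfies
\[
F(u)\le G(u_A,0)+\big(O_P(1)-c\sqrt N\lambda_N\big)\sum_{j\notin A}|u_j|\le F(\hat u).
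\]
\end{remark}

\section{Appendix}

\subsection{The remainder of the score}

\begin{lemma}\label{lem}
Under Assumptions \ref{as2}, the function $m$ in (\ref{R}) satisfies $m(\delta)=o(\delta^2)$ as $\delta\downarrow0$.
\end{lemma}

If $|\psi''|$ is bounded on $\mathbb R$, which is how \cite[Lemma 3]{SS} uses the assumption on $\psi''$, the lemma is immediate: Taylor's formula gives $m(\delta)\le\delta^3\sup|\psi''|$. The proof below needs no such bound.

\medskip
\begin{proof}
The function $f=|g''|+(g')^2/g$, with $0/0=0$, is integrable, and $|\psi'|\le f/g$ a.e.\ on $\{g>0\}$. Fix $z$ such that $g(z)>0$ and $g''(z)$ exists, and let $I=[z-\delta,z+\delta]$. If $g>g(z)/4$ on $I$, then integrating $\psi'$ gives
\[
g(z)R(z,\delta)\le\delta f(z)+4\int_If.
\]
Otherwise, let $y\in I$ be a point nearest to $z$ with $g(y)=g(z)/4$. By the Cauchy--Schwarz inequality,
\[
g(z)=4\big(\sqrt{g(y)}-\sqrt{g(z)}\big)^2=\Big(\int_z^y\frac{g'}{\sqrt g}\Big)^2\le\delta\int_If.
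\]
In both cases,
\[
h_\delta(z):=\frac{g(z)\min\{1,\delta R(z,\delta)\}}{\delta^2}\le f(z)+\frac4\delta\int_{z-\delta}^{z+\delta}f=:f_\delta(z).
\]
As $\delta\downarrow0$, we have $h_\delta\to0$ a.e.\ by the definition of $\psi'$, and $f_\delta\to9f$ in $L^1$ by the continuity of translation. Dominated convergence now gives
\[
\frac{m(\delta)}{\delta^2}=\int h_\delta\le\int\min\{h_\delta,9f\}+\int|f_\delta-9f|\to0,
\]
as claimed.
\end{proof}

\subsection{A note on strong consistency}

In this subsection the parameter space $\Theta\ni\theta_0$ is any compact set, and $\hat\theta$ is a global maximizer of $Q=L-NP_N$ over $\Theta$. The hypotheses of \cite[Theorem 1]{SS} are Assumptions \ref{as1}, continuity of $g$, $E|\log g(Z)|<\infty$, and uniformly equicontinuous penalties $P_N$ tending to zero pointwise, hence uniformly. They do not imply consistency.

\begin{example}
Take $p=1$, $\theta_0=0$, $\Theta=\{0\}\cup[1/4,1/2]$ and $P_N=0$. Let $g(z)=e^{-|z|}/4+\sum_{k\in\mathbb Z\setminus\{0\}}T_k(z)$. Here $T_k$ is the tent function centered at $k$ with height $\exp(e^{k^2})$ and area $w_k=ce^{-2k^2}$, where $c$ makes the areas sum to $1/2$. The density $g$ is positive, continuous and symmetric, with finite variance. The supports of the tents are disjoint, and that of $T_k$ has probability at most $2w_k$. On it $\log g\le1+e^{k^2}$, and off the tents $\log g<0$. Also $\log g(z)\ge-|z|-\log4$ everywhere. Hence $E|\log g(Z)|<\infty$, and $L(0)=O(N)$ a.s.

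The events $\{4\le Z_{t-1}\le5,\ Z_t\ge\frac12\log N\}$, for even $t\le N$, are independent. Each has probability at least $c'N^{-1/2}$ for some $c'>0$. By the Borel--Cantelli lemma, almost surely one of them occurs for every large $N$. For that $t$, some $\theta\in[1/4,1/2]$ makes $Z_t-\theta Z_{t-1}$ an integer $k\ge\frac12\log N-3$. The corresponding term of $L(\theta)$ is at least $e^{k^2}$, which exceeds $N^2$ for large $N$. The other terms sum to at least $-O(N)$. Thus almost surely $\hat\theta\ge1/4$ for all large $N$.
\end{example}

Wald's argument \cite{Wa} gives the following corrected statement.

\begin{proposition}
In addition to the hypotheses above, suppose that $g$ is bounded, and set $\log0=-\infty$. Then $\hat\theta\to\theta_0$ a.s.
\end{proposition}

\begin{proof}
Let $l_t(\theta)=\log g(Z_t+(\theta_0-\theta)^TY_t)-\log g(Z_t)$. It is bounded above, uniformly in $\theta$, by an integrable variable. For $\theta\ne\theta_0$, the shift $(\theta_0-\theta)^TY_t$ is independent of $Z_t$ and is not a.s.\ zero. A density differs from each of its nontrivial translates, so Jensen's inequality gives $El_t(\theta)<0$. By monotone convergence, $\theta$ has a neighborhood $U$ with $E\sup_Ul_t<0$. For each $\eta>0$, finitely many such neighborhoods cover $\Lambda=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\eta\}$. The ergodic theorem and the uniform convergence $P_N\to0$ give $\limsup_N\sup_{\theta\in\Lambda}N^{-1}\{Q(\theta)-Q(\theta_0)\}<0$ a.s. Hence $\hat\theta\notin\Lambda$ for all large $N$.
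\end{proof}

\end{document}
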